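# THE INTERACTIONS OF A MÖBIUS MEMORY UNDER ISOTROPIC WRITES FORM A BRANCHING PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Möbius write keeps a matrix memory bounded by adding a product of two reads to an affine update. We determine what these products build over a long sequence, for an $N\times N$ state with scalar gates fixed in advance, write strength $\tau$ bounded away from one, and independent isotropic keys and values with random signs. From an empty state, the energy carried by each set of tokens converges in total variation to the law of a binary branching process as $N\to\infty$, uniformly in the sequence length. Without decay or erasure the process is critical at every curvature. Over long sequences, half of the energy then lies in interactions, whose orders have Catalan weights. Without erasure, a scalar recursion also predicts overlaps of states and, under a fourth-moment bound, rank-one gradients for $o(N^2/\tau^2)$ tokens. This horizon is sharp. From an orthogonal state without decay, these gradients keep their norm throughout it. No affine memory of any dimension with the same token imprints and state energy can do so beyond order $N/\tau^2$ tokens. The contribution of a single token still fades exponentially.

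## 1 INTRODUCTION

A bounded memory that accepts a write at every token has to make room for it. Gated delta rules do so by shrinking old content (Yang et al., 2025), which also shrinks the gradient that reaches it. The Möbius memory of Anonymous (2026) stays in a spectral ball even with its gates switched off, and it admits exact chunkwise evaluation. Each write is the sum of an affine tangent and a rank-one remainder that multiplies two reads. That work asks which interactions such a write adds, describes them for one step, and finds that trained networks depend on their accumulated history. Its bounds on that history use only the norms of the gates and remainders. We ask which sets of tokens interact after many writes, how much of the state each set carries, and what this does to gradients.

We answer these questions for square states with scalar gates fixed in advance and independent isotropic tokens with random signs. Follow a piece of the final state backward in time. It was either written directly by some token, or produced by a remainder from two older pieces. Repeating this step gives a binary tree. Theorem 1 shows that in a wide, initially empty memory, the energy of every set of tokens is given by an explicit branching process on these trees. The error, summed over all sets, vanishes uniformly in the sequence length.

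Without decay or erasure, ending and splitting have equal probability, so the process is critical without any tuning. Over long sequences, the state places fractions $1/2,\,1/8,\,1/16,\,5/128,\dots$ of its energy in interactions of $1,3,5,7,\dots$ tokens. The affine tangent has only the first of these terms.

Criticality also changes how perturbations propagate. At write strength $\tau$, the tangent loses them after order $N/\tau^2$ tokens. Started from an orthogonal state, without decay or erasure, the Möbius memory preserves the norm of a rank-one perturbation with high probability for $o(N^2/\tau^2)$ tokens. Started from an empty state, under a fourth-moment bound, it follows a power law over the same range (Theorems 2 and 3). The horizon is sharp. Affine memories of every dimension obey a gradient budget that the Möbius memory exceeds by a factor of order $N$ (Theorem 4). These results concern interactions and sensitivity. They do not extend direct recall, because the energy of an individual token fades at the tangent's rate.

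## 2 A MÖBIUS MEMORY UNDER RANDOM WRITES

We use the normalized state $M\in\mathbb R^{N\times N}$ with $N\ge4$ and spectral norm $\|M\|\le1$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. For unit vectors $u,k$ and a strength $|\tau|<1$, put

$$h=\sqrt{1-\tau^2},\qquad L=I-(1-h)uu^\top,\qquad R=I-(1-h)kk^\top .$$

The write of Anonymous (2026, Section 3) is

$$F_{\tau,u,k}(M)=\underbrace{LMR+\tau uk^\top}_{\text{tangent}}\;-\;\frac{\tau\,(LMk)(u^\top MR)}{1+\tau\,u^\top Mk}.\tag{1}$$

It preserves the closed unit ball and the orthogonal matrices (Appendix B.1). At curvature $\kappa$ and unit raw controls, $\tau^2=\kappa/(1+\kappa)$. Token $t$ writes the value $\sigma_tu_t$ at key $k_t$, where $\sigma_t=\pm1$. With scalar decay $\rho_t$ and scalar erase gate $1-\omega_t$, the recurrence is

$$M_t=F_{\sigma_t\tau_t,u_t,k_t}\Big(\rho_tM_{t-1}\big(I-(1-\omega_t)k_tk_t^\top\big)\Big).\tag{2}$$

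We call it *lossless* when $\rho_t=\omega_t=1$ for all $t$.

**Standing assumptions.** The gates are deterministic, with $0\le\tau_t\le\tau_*<1$, $0<\rho_t\le1$ and $|\omega_t|\le1$. All the variables $\sigma_t,u_t,k_t$ are independent. The signs are uniform, and the unit vectors are isotropic,

$$\mathbb E\,u_tu_t^\top=\mathbb E\,k_tk_t^\top=I/N.$$

Their laws may change with $t$. Uniform directions and uniform one-hot vectors are both allowed. Unless stated otherwise, constants $C$ depend only on $\tau_*$ and on their subscripts.

**Two clocks.** We measure time by

$$s_t=\frac1N\sum_{i\le t}\tau_i^2,\qquad \theta_t=\frac1{N^2}\sum_{i\le t}\tau_i^2 .$$

Since $\mathbb EL^2=\mathbb ER^2=(1-\tau^2/N)I$, the lossless tangent multiplies the expected squared norm of any initial perturbation by at most $e^{-2s_t}$. The clock $\theta_t$ runs $N$ times more slowly and will control the errors in Section 4.

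## 3 WHICH TOKENS INTERACT

**The energy of a set of tokens.** At fixed directions $u_t,k_t$, the final state has a unique Fourier–Walsh expansion in the signs (O'Donnell, 2014). With $\sigma^A=\prod_{t\in A}\sigma_t$, write

$$M_T=\sum_{A\subseteq\{1,\dots,T\}}\sigma^A\,\widehat M_T(A),\qquad \mu_T(A)=\frac1N\,\mathbb E\|\widehat M_T(A)\|_F^2 .$$

The term indexed by $A$ changes sign when the value of any one token in $A$ is negated, and is unaffected by the other signs. We call $|A|$ its *order*. The energies $\mu_T(A)$ sum to $\mathbb E\|M_T\|_F^2/N\le1$. From an empty state, the tangent has only terms of order one.

**A branching process.** Put

$$a_t=\frac{\tau_t^2}N,\qquad b_t=\frac{\tau_t^2\omega_t^2}N,\qquad e_t=\frac{1-\omega_t^2}N.\tag{3}$$

Start with one individual and visit the tokens in the order $T,\dots,1$. At token $t$, each individual independently ends as a *leaf* with probability $a_t$, *splits* into two with probability $b_t$, is *killed* with probability $e_t$, or continues. Each remaining individual, including new children, is then killed independently with probability $1-\rho_t^2$.

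A run is *complete* if nobody is killed and nobody remains after token 1. Let $P_T(A)$ be the probability of a complete run with exactly one leaf or split at each token of $A$, and none elsewhere.

**Theorem 1** (Interaction law). *Let $M_0=0$ under the standing assumptions. For every $T$ and every $d\ge1$,*

$$\sum_{|A|\le d}|\mu_T(A)-P_T(A)|\le\frac{C_d}{\sqrt N},\qquad \sum_{A}|\mu_T(A)-P_T(A)|\le\frac{C_d}{\sqrt N}+\frac2{\sqrt d}.$$

*In particular, at fixed $\tau_*$ the second sum tends to zero as $N\to\infty$, uniformly over sequence lengths, gates and token laws.*

The proof follows tensor powers of the state, with $M^{\otimes n}$ standing for a population of $n$ individuals (Appendix A). One token removes a factor, splits a factor, or leaves their number unchanged. We measure the errors in a factorization norm, which controls all Fourier coefficients at once. The main obstacle is interference between different trees, which is not small in that norm. We track it by permutations of the tensor indices and show that a nonidentity permutation never returns to the identity at leading order.

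**Corollary 1** (Orders and lags). *Let $M_0=0$. Fix $\tau\in(0,1)$, $|\omega|\le1$ and $\lambda\ge0$, and use constant gates with $\rho^2=1-\lambda/N$. Let $N\to\infty$ with $T/N\to\infty$, and put*

$$Z=\tau^2(1+\omega^2)+1-\omega^2+\lambda,\qquad p_0=\tau^2/Z,\qquad p_2=\tau^2\omega^2/Z.$$

*Even orders carry no energy, and*

$$\sum_{|A|=2j+1}\mu_T(A)\longrightarrow\frac1{j+1}\binom{2j}{j}p_0^{\,j+1}p_2^{\,j}.\tag{4}$$

*In the lossless case, $p_0=p_2=1/2$ and the following also hold.*

1. *The energy above order $d$ tends to $2^{-d}\binom{d}{\lfloor d/2\rfloor}$.*
2. *For fixed $s>0$, the energy of sets containing a token $t\le T-sN/\tau^2$ tends to $1/(1+s)$. The part carried by singletons tends to $e^{-2s}/2$.*

**Curvature sets the clock.** In the lossless case the weights (4) do not depend on $\tau$. A small curvature makes each remainder small, and also lets remainders accumulate for longer. By part 1, the best predictor of degree $d$ in the signs has limiting normalized squared error asymptotic to $\sqrt{2/(\pi d)}$, even if it may use all the directions. With $\lambda>0$ or $|\omega|<1$ we have $4p_0p_2<1$, and the weights decay exponentially in the order.

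**Old tokens survive in interactions.** The mean recall of token $t$ is $\mathbb E[\sigma_tu_t^\top M_Tk_t]$, whose square is at most $N\mu_T(\{t\})$. Part 2 therefore separates two effects. The energy available to direct recall fades exponentially, while the total energy involving old tokens fades as a power law.

## 4 OVERLAPS AND GRADIENTS OVER LONG HORIZONS

A critical tree reaches far into the past only rarely, so the absolute error of Theorem 1 cannot resolve very long lags. We now prove relative error bounds. Throughout this section $\omega_t=1$.

Run two fixed initial states $M_0,M_0'$ in the closed ball on the same tokens, and put $c_t=N-\langle M_t,M_t'\rangle$. Define its prediction by $\bar c_0=c_0$ and

$$\bar z_t=\rho_t^2\bar c_{t-1}+(1-\rho_t^2)N,\qquad \bar c_t=\bar z_t-\frac{\tau_t^2}{N^2}\bar z_t^{\,2}.\tag{5}$$

In the variable $q=1-\bar c/N$, this is $q\mapsto a_t+(1-2a_t)\rho_t^2q+a_t\rho_t^4q^2$, the generating function of the branching process.

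**Theorem 2** (Overlap law). *Under the standing assumptions with $\omega_t=1$,*

$$\mathbb E(c_T-\bar c_T)^2\le\big(e^{C\theta_T}-1\big)\,\bar c_T^{\,2}.$$

*If the recurrence is lossless, $c_0>0$ and $\theta_T\le1$, then*

$$\mathbb E\Big(c_T\big(c_0^{-1}+\theta_T\big)-1\Big)^2\le C\theta_T.\tag{6}$$

For $M_0=M_0'=0$, equation (6) gives $\|M_T\|_F^2/N\approx s_T/(1+s_T)$. An empty memory thus approaches the orthogonal matrices in normalized Frobenius norm. This special case is Ohm's law for a disordered wire (Section 6). For two orthogonal states, $2c_t$ is their squared distance, and

$$\|M_T-M_T'\|_F^2\approx\frac{\|M_0-M_0'\|_F^2}{1+\tfrac12\theta_T\|M_0-M_0'\|_F^2}.$$

Large squared distances shrink as the reciprocal of time, and distances of order one are preserved while $\theta_T\ll1$.

**The gain of one association.** Let $H$ be a rank-one matrix of unit norm, chosen from the first $j$ tokens, and define

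$$G_{j,T}=\Big\|\frac{\partial M_T}{\partial M_j}[H]\Big\|_F,\qquad \bar G_{j,T}^{\,2}=\prod_{t=j+1}^T\rho_t^2\Big(1-\frac{2\tau_t^2}{N^2}\bar z_t\Big).$$

Here (5) starts from $c_0=N-\|M_0\|_F^2$, so $\bar G_{j,T}^{\,2}$ is the derivative of the scalar recursion.

**Theorem 3** (Gradient law). *Let $\omega_t=1$.*

*(a) Under the standing assumptions, suppose that $\theta_T\le1$ and that $\mathbb E(w^\top u_t)^4$ and $\mathbb E(w^\top k_t)^4$ are at most $\Lambda/N^2$ for all unit $w$. Then*

$$\mathbb E\big|\log G_{j,T}-\log\bar G_{j,T}\big|\le C_\Lambda\sqrt{\theta_T}\,\big(1+|\log\bar G_{j,T}|\big).$$

*In the lossless case,*

$$\mathbb E\Big|\log G_{j,T}-\log\frac{1+c_0\theta_j}{1+c_0\theta_T}\Big|\le C_\Lambda\sqrt{\theta_T}.\tag{7}$$

*(b) Let the recurrence be lossless, with $M_0$ orthogonal and $\tau_t\le\tau_*$. Suppose only that, given the past, the unit vectors $u_t,k_t$ and the uniform sign $\sigma_t$ are independent, and that the conditional second moments satisfy $\tau_t^2\|\mathbb Eu_tu_t^\top\|\,\|\mathbb Ek_tk_t^\top\|\le\varepsilon_t$ for deterministic $\varepsilon_t$. With $\theta=\sum_{t=j+1}^T\varepsilon_t$,*

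$$\mathbb E(\log G_{j,T})^2\le C(\theta+\theta^2).$$

From an empty state, (7) reads $G_{j,T}\approx(1+s_j)/(1+s_T)$. At constant strength this is $j/T$ whenever $N/\tau^2\ll j\le T\ll N^2/\tau^2$. The gain from the middle of such a sequence to its end is about $1/2$, whatever its length. From an orthogonal state the gain is about one. Part (b) shows that this last conclusion allows anisotropic token laws that depend on the past.

**Proposition 1** (The horizon is sharp). *Let the recurrence be lossless, $M_0$ orthogonal and $w$ a unit vector.*

1. *If $M_0'=M_0(I-2ww^\top)$, then $c_t=2$ at all times for every token sequence.*
2. *Suppose that directions are uniform on the sphere, $\tau_t=\tau>0$ and $H=M_0ww^\top$. Then $\log G_{0,T}$ is a sum of $T$ independent, identically distributed, symmetric variables, and $\Pr(|\log G_{0,T}|\ge\sqrt{\theta_T}/C)\ge1/C$.*

Both predictions therefore acquire errors of order one when $\theta_T$ is of order one. In part 2 the gradient has median one at every length and exponential growth rate zero.

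## 5 A GRADIENT BUDGET FOR AFFINE MEMORIES

An orthogonal linear recurrence also preserves gradients (Arjovsky et al., 2016). The relevant comparison is with memories that keep taking in new content. Write $\mathsf x_j$ for token $j$, and define its *imprint* on a state sequence $S_t$ by

$$W_j=\mathbb E[S_j\mid\mathsf x_j]-\mathbb ES_j .$$

This is the average effect of the token at the moment it is written. The total surviving gradient along the imprints is

$$\mathcal I_T=\sum_{j=1}^T\mathbb E\Big\|\frac{\partial S_T}{\partial S_j}[W_j]\Big\|^2 ,$$

with the Euclidean norm, or the Frobenius norm for matrices.

**Theorem 4** (Separation from affine writes). *(a) Let $S_t=A_t(\mathsf x_t)S_{t-1}+B_t(\mathsf x_t)$ in any finite dimension, where $A_t$ and $B_t$ are arbitrary bounded functions of the token. If the tokens and the square-integrable initial state are independent, then*

$$\mathcal I_T\le\mathbb E\|S_T\|^2.$$

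*(b) Run the lossless Möbius memory with constant $0<\tau\le\tau_*$, uniform directions and an independent Haar orthogonal $M_0$. Then $W_j=\tilde\tau\sigma_ju_jk_j^\top$ with $\tau(1-1/N)\le\tilde\tau\le\tau$. At $T=\lfloor N^2/\tau^2\rfloor$,*

$$\mathcal I_T\ge\frac NC\,\|M_T\|_F^2 .$$

Consider an affine memory whose imprints have the same norm $\tilde\tau$ and whose state energy is at most $N$. By (a), its mean squared gain along the imprints, averaged over $T$ tokens, is at most $N/(\tilde\tau^2T)$. For $N/\tau^2\ll T\ll N^2/\tau^2$ this tends to zero, while each Möbius gain tends to one in probability. Extra state coordinates or several affine updates per token do not change the bound. It applies to one affine layer on independent tokens.

## 6 RELATED WORK

Anonymous (2026) introduces the recurrence, its tangent and remainder, and an exact chunk algorithm. It proves an obstruction to affine coordinates of the same dimension and contraction in the invariant distance of the ball. Equation (1) and the one-state case of the defect identity in Appendix B.1 appear there. Riccati state space models use scalar Möbius flows for exact scans (Farsang et al., 2026).

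A Möbius state is the reflection matrix of a chain of scatterers (Redheffer, 1960), and our approach borrows from the physics of such chains. Their random-matrix theory is due to Dorokhov (1982) and Mello et al. (1988), and Bachmann et al. (2012) treat it and Ohm's law rigorously. Brouwer et al. (2000) found the absence of exponential localization in the real symmetry class that includes (1). Proposition 1 is an elementary counterpart of that phenomenon. Fyodorov (2026) gives a contraction identity for matrix Riccati solutions driven by common noise.

Neglecting interference between scattering paths is the ladder approximation (Akkermans & Montambaux, 2007). For the resulting incoherent transport, the scalar Riccati equation (Bellman et al., 1960) and Catalan weights for scattering orders (Zeller & Cordery, 2020) are known, and the coding of paths by trees goes back to Harris (1952). We do not claim Ohm's law or these scalar formulas as new. Our contribution is to prove the branching law for the full matrix recurrence, set by set and uniformly in time, from second moments alone, together with the two-state and gradient laws up to their sharp horizon.

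Vanishing gradients were analyzed by Bengio et al. (1994). Mean-field theory finds slow signal decay at specially tuned initializations (Schoenholz et al., 2017; Chen et al., 2018; Hayou et al., 2019). Liang & Tran-Bach (2022) relate infinite-width compositional kernels to branching processes, and Hanin & Nica (2020) study gradients when depth and width grow together. Here criticality holds at every curvature, and the randomness comes from the tokens. Theorem 4(a) is a simple relative of memory sum rules (Ganguli et al., 2008; Dambre et al., 2012), stated for token-dependent transitions. Dambre et al. also decompose memory by polynomial order.

## 7 DISCUSSION

**What does the remainder add?** Under isotropic writes it turns a process that can only end into one that can also split. This leaves the limiting single-token energies of the tangent unchanged and adds interactions of every odd order. Whether training benefits from the resulting long-range gradients is a separate question, which gradient norms alone do not settle.

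**How should the gates be set?** Equation (3) shows that erasure suppresses splitting twice, by reducing $b_t$ and by killing branches. A full erase, $\omega_t=0$, removes splitting altogether. A reflection, $\omega_t=-1$, gives the same branching law as no erasure. Comparisons between a Möbius write and its tangent should therefore depend strongly on the erase gate.

**What happens on real sequences?** Trained models have correlated keys and values and input-dependent gates, which our theorems do not cover. The order spectrum can still be measured. One can freeze the controls, randomize the signs of the values, and record the overlap of final states as a growing fraction of signs is flipped. Equation (4) supplies the baseline for that experiment.

## REPRODUCIBILITY STATEMENT

Section 2 states the assumptions, and Appendices A–C contain all proofs. The paper reports no experiments.

## REFERENCES

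E. Akkermans and G. Montambaux. *Mesoscopic Physics of Electrons and Photons*. Cambridge University Press, 2007.

Anonymous. Learning to remember with Möbius updates. Submission to ICLR 2027, 2026.

M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. In *ICML*, 2016.

S. Bachmann, M. Butz, and W. De Roeck. Disordered quantum wires: Microscopic origins of the DMPK theory and Ohm's law. *Journal of Statistical Physics*, 148, 2012.

R. Bellman, R. Kalaba, and G. M. Wing. Invariant imbedding and mathematical physics. I. Particle processes. *Journal of Mathematical Physics*, 1, 1960.

Y. Bengio, P. Simard, and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5, 1994.

P. W. Brouwer, A. Furusaki, I. A. Gruzberg, and C. Mudry. Localization and delocalization in dirty superconducting wires. *Physical Review Letters*, 85, 2000.

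M. Chen, J. Pennington, and S. Schoenholz. Dynamical isometry and a mean field theory of RNNs. In *ICML*, 2018.

J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar. Information processing capacity of dynamical systems. *Scientific Reports*, 2, 2012.

O. N. Dorokhov. Transmission coefficient and the localization length of an electron in N bound disordered chains. *JETP Letters*, 36, 1982.

M. Farsang, R. Hasani, D. Rus, and R. Grosu. Riccati state space models: Non-iterative parallelization for nonlinear sequence modeling. arXiv:2609.35441, 2026.

Y. V. Fyodorov. The N-channel white-noise Schrödinger operator in all three Dyson classes. I. arXiv:2611.21067, 2026.

S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 105, 2008.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

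T. E. Harris. First passage and recurrence distributions. *Transactions of the AMS*, 73, 1952.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. In *ICML*, 2019.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *Journal of the American Statistical Association*, 117, 2022.

P. A. Mello, P. Pereyra, and N. Kumar. Macroscopic approach to multichannel disordered conductors. *Annals of Physics*, 181, 1988.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. M. Redheffer. On a certain linear fractional transformation. *Journal of Mathematics and Physics*, 39, 1960.

S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. In *ICLR*, 2017.

S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. In *ICLR*, 2025.

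C. Zeller and R. Cordery. Light scattering as a Poisson process and first-passage probability. *Journal of Statistical Mechanics*, 2020.

# A PROOF OF THE INTERACTION LAW

For a fixed contraction $M$ and $x=u^\top Mk$, independence and isotropy give

$$\mathbb E[x^2\mid u]\le\frac1N,\qquad \mathbb E[x^2\mid k]\le\frac1N,\qquad \mathbb E[x\,ku^\top]=\frac{M^\top}{N^2}.\tag{8}$$

In this appendix, norms of matrices and tensors are Frobenius norms unless called spectral. The $L^2$ norm is the root mean square over $u,k$.

## A.1 Kernels and their Fourier coefficients

A kernel $K$ on pairs of contractions has *size at most $\eta$* if $K(M,M')=\langle\varphi(M),\psi(M')\rangle$ for maps into a Hilbert space with $\sup\|\varphi\|\cdot\sup\|\psi\|\le\eta$. This is the usual $\gamma_2$ factorization bound. Sizes add under sums, by balancing the factors and taking direct sums. The Hilbert space may be an $L^2$ space, so the inner product may include an expectation over $u,k$.

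Let $\sigma,\sigma'$ be independent sign sequences used with the same directions. For $A\subseteq\{1,\dots,t\}$ put

$$\widehat K_t(A)=\mathbb E\big[\sigma^A\sigma'^A\,K(M_t(\sigma),M_t(\sigma'))\big].$$

At fixed directions, this is the inner product of the Fourier coefficients of $\varphi(M_t)$ and $\psi(M_t)$. Cauchy–Schwarz and Parseval give

$$\sum_A|\widehat K_t(A)|\le\eta,\qquad \sum_A\widehat K_t(A)=\mathbb EK(M_t,M_t).\tag{9}$$

Write $m=M/\sqrt N$. It has norm at most one and spectral norm at most $N^{-1/2}$. For a permutation $\pi$ of $n$ slots, let $\Pi$ permute the row indices of an $n$-fold tensor by $\pi$ and fix the column indices. Define

$$K_\pi(M,M')=\langle m^{\otimes n},\Pi\,m'^{\otimes n}\rangle=N^{-n}\prod_{\text{cycles }\mathcal C\text{ of }\pi}\operatorname{tr}\big((M^\top M')^{|\mathcal C|}\big),$$

with $K_\pi=1$ for $n=0$. Each $K_\pi$ has size at most one. If $\pi\ne\mathrm{id}$, then $|K_\pi|\le1/N$ pointwise.

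Any contraction of $m^{\otimes n}$ with $m'^{\otimes n}$ that matches rows to rows and columns to columns is some $K_\pi$, after relabeling the factors. The permutation is the identity exactly when each factor has the same partner for its row and its column.

## A.2 One token

Drop the token index, take $\rho=1$, and put $\beta=a+b+e\le2/N$. Let $M_+$ be the result of applying (2) to $M$. Split its tensor power according to the sign,

$$(M_+/\sqrt N)^{\otimes n}=\mathcal E(M)+\sigma\,\mathcal O(M).$$

For a fixed point $i$ of $\pi$, let $\pi\setminus i$ be the restriction to the other slots.

**Lemma 1.** *Up to kernels of size at most $C_n\beta/\sqrt N$,*

$$\mathbb E\langle\mathcal E(M),\Pi\mathcal E(M')\rangle=(1-n\beta)K_\pi,$$

$$\mathbb E\langle\mathcal O(M),\Pi\mathcal O(M')\rangle=a\sum_{i:\pi(i)=i}K_{\pi\setminus i}+b\sum_{i,j=1}^nK_{\pi^{ij}}.$$

*Each $\pi^{ij}$ permutes $n+1$ slots. It is the identity if and only if $\pi=\mathrm{id}$ and $i=j$.*

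*Proof.* Implied constants may depend on $n$ and $\tau_*$. Primes denote the same quantities evaluated at $M'$.

**Reduction to $\omega\ge0$.** For $J=I-2kk^\top$, equation (1) gives $F_{\tau,u,k}(XJ)=F_{-\tau,u,k}(X)J$. Negating $\omega$ therefore negates $\sigma$ and multiplies both outputs on the right by $J$. Neither pairing changes. We may assume $0\le\omega\le1$, so that $\tau+1-\omega\le2\sqrt{N\beta}$.

**Expansion of the write.** Put $R_\omega=I-(1-h\omega)kk^\top$ and $Q=(LMk)(u^\top MR_\omega)$. Then $\|Q\|\le1$ and $\|Q-Mku^\top M\|\le2|x|$. Using

$$\frac{\sigma}{1+\sigma\tau\omega x}=\frac{\sigma-\tau\omega x}{1-\tau^2\omega^2x^2},$$

we obtain the exact decomposition $M_+/\sqrt N=m^\circ+v+\sigma o$, where

$$m^\circ=LmR_\omega,\qquad v=\frac{\tau^2\omega^2x\,Q}{\sqrt N(1-\tau^2\omega^2x^2)},\qquad o=\sqrt a\Big(uk^\top-\frac{\omega Q}{1-\tau^2\omega^2x^2}\Big).$$

The matrices $m^\circ-m$, $v$ and $o$ have norm $O(\sqrt\beta)$ for all $u,k$. Moreover, $\sqrt N\,v=\tau^2\omega^2xMku^\top M+O(\tau^2x^2)$. Thus (8) gives

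$$\|v\|_{L^2}=O(\beta),\qquad \|\mathbb Ev\|=O(\beta/\sqrt N),\tag{10}$$

$$\big\|o-\sqrt a\,(uk^\top-\omega Mku^\top M)\big\|_{L^2}=O(\sqrt{\beta/N}).\tag{11}$$

We need one averaging estimate. Suppose that $Y$ is a sum of at most three rank-one matrices. In each, let one factor be a fixed contraction applied to $u$ or $k$, and let the other have norm $O(\sqrt\beta)$. Isotropy gives $\mathbb E\langle Y,B\rangle^2=O(\beta/N)\|B\|^2$ for every fixed $B$. As a positive operator on matrices, $\mathbb E\,Y\otimes Y$ therefore has spectral norm $O(\beta/N)$ and trace $O(\beta)$. Hence

$$\|\mathbb E\,Y\otimes Y\|=O(\beta/\sqrt N).\tag{12}$$

This applies to $Y=o$, because $LMk=Mk-(1-h)xu$. It also applies to

$$Y_0=L^2mR_\omega^2-m=-\tau^2uu^\top m-(1-h^2\omega^2)L^2mkk^\top .$$

**The even part.** Let $[Y]_i$ be the tensor with $Y$ in slot $i$ and $m$ in all other slots, and define $[Y,Y]_{ij}$ likewise. Write $\mathcal E=(m^\circ)^{\otimes n}+\xi$. Expanding the tensor power gives

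$$\xi=\sum_i[v]_i+\sum_{i<j}[o,o]_{ij}+O_{L^2}(\beta^{3/2}).$$

Since $\beta^{3/2}=O(\beta/\sqrt N)$, equations (10) and (12) give $\|\xi\|_{L^2}=O(\beta)$ and $\|\mathbb E\xi\|=O(\beta/\sqrt N)$. Also $\|\mathcal E'-m'^{\otimes n}\|=O(\sqrt\beta)$. Thus

$$\mathbb E\langle\xi,\Pi\mathcal E'\rangle=\langle\mathbb E\xi,\Pi m'^{\otimes n}\rangle+\mathbb E\langle\xi,\Pi(\mathcal E'-m'^{\otimes n})\rangle$$

has size $O(\beta/\sqrt N)$. The same argument applies to $\mathbb E\langle(m^\circ)^{\otimes n},\Pi\xi'\rangle$.

Applying $L$ to every row index and $R_\omega$ to every column index is a symmetric operator that commutes with $\Pi$. The remaining term is therefore

$$\big\langle\mathbb E(m+Y_0)^{\otimes n},\Pi m'^{\otimes n}\big\rangle.$$

Independence gives $\mathbb E(m+Y_0)=(1-a)(1-b-e)m$. Expanding once more and using (12), we find $\mathbb E(m+Y_0)^{\otimes n}=(1-n\beta)m^{\otimes n}+O(\beta/\sqrt N)$. This proves the first formula.

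**The odd part.** We have $\|\mathcal O\|=O(\sqrt\beta)$, and (11) gives

$$\mathcal O=\sqrt a\sum_i[uk^\top-\omega Mku^\top M]_i+O_{L^2}(\sqrt{\beta/N}).$$

The error contributes size $O(\beta/\sqrt N)$ to the pairing. Call $uk^\top$ a leaf and $Mku^\top M$ a split. Both have norm at most one. Apart from the factor $a$ and powers of $-\omega$, it remains to pair a leaf or split in slot $i$ of the first tensor with a leaf or split in slot $j$ of the second.

*Two leaves.* If their rows are matched and their columns are matched, then $i=j=\pi(i)$ and the pairing is $K_{\pi\setminus i}$. Otherwise, one of the vectors $u,k$ of the first leaf is contracted with a factor $m'$. Absorb that vector into the second tensor. This leaves the second tensor with norm at most $N^{-1/2}$ and the first with norm at most one. The kernel has size at most $N^{-1/2}$.

*A leaf and a split.* By symmetry, let the leaf be in the first tensor, and absorb its vector $u$ into the second. If $u$ meets a factor $m'$, the resulting norm is at most $N^{-1/2}$. If it meets the split, it produces the factor $u^\top M'k$, whose $L^2$ norm is at most $N^{-1/2}$. The size is again at most $N^{-1/2}$.

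*Two splits.* Write each split as $N(mk)(u^\top m)$, and call its two factors the first and second child. The expectation over $k$ joins the columns of the two first children. The expectation over $u$ joins the rows of the two second children. Each expectation contributes $1/N$, which cancels the factor $N^2$. The result is exactly a contraction of $m^{\otimes(n+1)}$ with $m'^{\otimes(n+1)}$, which defines $\pi^{ij}$.

This permutation is the identity exactly when the first children also share their rows, the second children also share their columns, and every other factor has a single partner. The first two conditions say that slots $i$ and $j$ were matched in both indices. Together with the third, they say that $i=j$ and $\pi=\mathrm{id}$. Since $a\omega^2=b$, the second formula follows. □

## A.3 Proof of Theorem 1

Let $\nu_t^\pi(A)$ be the coefficient $\widehat K_t(A)$ of $K=K_\pi$. For $n=1$ it is $\mu_t(A)$. For every identity permutation it is nonnegative. Averaging over $\sigma_t,\sigma_t'$ selects the even parts when $t\notin A$ and the odd parts when $t\in A$.

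Apply Lemma 1 at $\rho_tM_{t-1}$, and use (9) for the errors. For $A\subseteq\{1,\dots,t-1\}$, with all gates taken at token $t$,

$$\begin{aligned}\nu_t^\pi(A)&=(1-n\beta)\rho^{2n}\nu_{t-1}^\pi(A)+r_0(A),\\ \nu_t^\pi(A\cup\{t\})&=a\rho^{2n-2}\sum_{i:\pi(i)=i}\nu_{t-1}^{\pi\setminus i}(A)+b\rho^{2n+2}\sum_{i,j}\nu_{t-1}^{\pi^{ij}}(A)+r_1(A),\end{aligned}\tag{13}$$

where $\sum_A(|r_0(A)|+|r_1(A)|)\le C_n\beta/\sqrt N$.

Define $P_t^n(A)$ like $P_t(A)$, but starting from $n$ individuals. Conditioning on token $t$ gives, for $n\ge1$,

$$\begin{aligned}P_t^n(A)&=(1-\beta)^n\rho^{2n}P_{t-1}^n(A),\\ P_t^n(A\cup\{t\})&=n(1-\beta)^{n-1}\big(a\rho^{2n-2}P_{t-1}^{n-1}(A)+b\rho^{2n+2}P_{t-1}^{n+1}(A)\big).\end{aligned}$$

Set $P_t^\pi=P_t^n$ for $\pi=\mathrm{id}$, and $P_t^\pi=0$ otherwise. If $\pi\ne\mathrm{id}$, then none of the permutations $\pi\setminus i$ and $\pi^{ij}$ is the identity. Hence $P^\pi$ also satisfies (13), with total error at most $C_n\beta^2$. For $n\ge1$, both families vanish at $t=0$. For $n=0$, both equal $1\{A=\varnothing\}$ at all times.

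**Bounded orders.** Put

$$\Delta_t(n,d)=\max_{\pi\in S_n}\sum_{|A|\le d}|\nu_t^\pi(A)-P_t^\pi(A)|\le2 .$$

We prove $\Delta_t(n,d)\le C_{n,d}/\sqrt N$ for all $t$ and $n$ by induction on $d$. It is trivial for $d=-1$ or $n=0$. The cases $N<2n$ are absorbed in the constant, so assume $n\beta\le1$. Subtracting the two recursions gives

$$\Delta_t(n,d)\le(1-\beta_t)\Delta_{t-1}(n,d)+\beta_t\Big(n\Delta_{t-1}(n-1,d-1)+n^2\Delta_{t-1}(n+1,d-1)+\frac{C_n}{\sqrt N}\Big).$$

By induction, the bracket is at most $C_{n,d}/\sqrt N$. The right side is a convex combination and $\Delta_0=0$, so the bound holds at every time. Taking $n=1$ proves the first inequality of the theorem.

**Large orders.** Let $\Gamma_t(n,d)=\sum_{|A|>d}\nu_t^{\mathrm{id}}(A)$ for the identity on $n$ slots. For $\pi\ne\mathrm{id}$, the sum of all coefficients has absolute value at most $1/N$ by (9). The previous step then shows that $\sum_{|A|>d-1}\nu_t^\pi(A)=O(N^{-1/2})$. Summing (13) gives, for $n\ge1$, $d\ge0$ and $N\ge2n$,

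$$\Gamma_t(n,d)\le(1-n\beta)\Gamma_{t-1}(n,d)+na\,\Gamma_{t-1}(n-1,d-1)+nb\,\Gamma_{t-1}(n+1,d-1)+\frac{C_{n,d}\beta}{\sqrt N}.$$

Let $\chi(n,d)$ be the probability that simple random walk from $n$ needs more than $d$ steps to reach zero, with $\chi(n,-1)=1$. It is nondecreasing in $n$. Since $b\le a$ and $a+b\le\beta$,

$$a\chi(n-1,d-1)+b\chi(n+1,d-1)\le\frac\beta2\big(\chi(n-1,d-1)+\chi(n+1,d-1)\big)=\beta\chi(n,d).$$

We have $\Gamma_t\le\chi$ when $d=-1$ or $n=0$. The same induction therefore gives $\Gamma_t(n,d)\le\chi(n,d)+C_{n,d}/\sqrt N$. This argument also applies to $P^n_t$. By the reflection principle,

$$\chi(1,d)=2^{-d}\binom d{\lfloor d/2\rfloor}\le d^{-1/2}.$$

Adding the two tails to $\Delta_T(1,d)$ completes the proof. □

## A.4 Proof of Corollary 1

Negating every sign negates $M_T$, so even orders vanish. By Theorem 1, it suffices to compute the other limits for $P_T$.

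With a bounded number $n\ge1$ of individuals, a token causes a leaf, split or killing with probability $nZ/N+O(N^{-2})$. Given that it does, two such events have probability $O(1/N)$, and a single leaf or split has probability $p_0+O(1/N)$ or $p_2+O(1/N)$. Each waiting time has mean $O(N)=o(T)$. A complete run of order $2j+1$ consists of $j$ splits and $j+1$ leaves, arranged so that the population first reaches zero at the end. The Catalan number counts these arrangements, which proves (4).

In the lossless case, the limits form the law of the hitting time of zero for simple random walk from one. They sum to one and the total energy is at most one, which proves part 1. They also show that the probability of two events at one token tends to zero.

For part 2, let $y_\ell$ be the probability of extinction within $\ell$ tokens. Then $y_0=0$ and $y_{\ell+1}=y_\ell+a(1-y_\ell)^2$. Each step increases $1/(1-y_\ell)$ by $a+O(a^2)$, so $1-y_\ell\to1/(1+s)$ when $a\ell\to s$. Finally, $P_T(\{t\})=a(1-2a)^{T-t}$, and summing over $T-t\ge s/a$ gives the limit $e^{-2s}/2$. □

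# B OVERLAPS AND GRADIENTS

## B.1 Exact identities

In this subsection $\tau$ is signed and $F=F_{\tau,u,k}$. Put

$$r=M^\top u,\qquad \delta=1+\tau x,\qquad D=(I+\tau kr^\top)^{-1}R=(I-\tau kr^\top/\delta)R.$$

Equation (1) is equivalent to $F(M)=\tau uk^\top+LMD$, and also to

$$\begin{pmatrix}F(M)\\ I\end{pmatrix}=\begin{pmatrix}L^{-1}&(\tau/h)uk^\top\\ (\tau/h)ku^\top&R^{-1}\end{pmatrix}\begin{pmatrix}M\\ I\end{pmatrix}D .$$

The block matrix is a hyperbolic rotation and preserves the form $\operatorname{diag}(I,-I)$. Hence

$$I-F(M)^\top F(M')=D^\top(I-M^\top M')D'.\tag{14}$$

Taking $M'=M$ shows that contractions and orthogonal matrices are preserved. Using $R^2=I-\tau^2kk^\top$ and $(I+\tau kr^\top)^{-1}k=k/\delta$, we get

$$D'D^\top=I-\frac{\tau kr'^\top}{\delta'}-\frac{\tau rk^\top}{\delta}-\frac{\tau^2(1-r^\top r')}{\delta\delta'}kk^\top.\tag{15}$$

Differentiating $F(M)=\tau uk^\top+LMD$ gives

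$$dF_M[H]=\widetilde D^\top HD,\qquad \widetilde D=(I+\tau uk^\top M^\top)^{-1}L.\tag{16}$$

The matrix $\widetilde D$ is obtained from $D$ by transposing $M$ and exchanging $u$ with $k$. The singular values of both lie in $[1/C,C]$, because $|\tau|\le\tau_*<1$.

## B.2 A moment estimate

From now on $\tau\ge0$, the signed strength is $\sigma\tau$, and $\delta=1+\sigma\tau x$. The nuclear norm is $\|\cdot\|_*$.

**Lemma 2.** *Let the unit vectors $u,k$ and the uniform sign $\sigma$ be independent. Suppose that $\mathbb Euu^\top\preceq\lambda_uI$ and $\mathbb Ekk^\top\preceq\lambda_kI$, and put $\varepsilon=\tau^2\lambda_u\lambda_k$. For a fixed contraction $M$ and a fixed matrix $Y$,*

$$\Big|\mathbb E\frac{\sigma\tau\,u^\top Yk}{\delta}\Big|\le C\varepsilon\|Y\|_*,\qquad \mathbb E\Big(\frac{\tau\,u^\top Yk}{\delta}\Big)^2\le C\varepsilon\|Y\|_*^2 .$$

*Proof.* By the singular value decomposition and the triangle inequality, it suffices to take $Y=vw^\top$ with unit $v,w$. Put $y=(u^\top v)(w^\top k)$. Then $\mathbb Ey^2\le\lambda_u\lambda_k$, which proves the second bound.

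Averaging the first expression over $\sigma$ gives

$$-\frac{\tau^2xy}{1-\tau^2x^2}=-\tau^2xy+O(\tau^2x^2|y|).$$

We have $|\mathbb Exy|=|v^\top(\mathbb Euu^\top)M(\mathbb Ekk^\top)w|\le\lambda_u\lambda_k$. Also $2|y|\le(u^\top v)^2+(w^\top k)^2$, while $\mathbb E[x^2\mid u]\le\lambda_k$ and $\mathbb E[x^2\mid k]\le\lambda_u$. Hence $\mathbb Ex^2|y|\le\lambda_u\lambda_k$. □

Under isotropy, $\varepsilon=\tau^2/N^2$.

## B.3 Proof of Theorem 2

**One write.** Fix contractions $M,M'$. Put $\Omega=I-M^\top M'$ and $c=\operatorname{tr}\Omega\in[0,2N]$. Let $c_+$ be the value after a common write, and put $\Phi(c)=c-\varepsilon c^2$. We claim that

$$c_+=\Phi(c)+\eta,\qquad |\mathbb E\eta|\le C\varepsilon c,\qquad \mathbb E\eta^2\le C\varepsilon c^2.\tag{17}$$

Since $M$, $M'$ and $M^\top M'$ are contractions,

$$\Omega+\Omega^\top\succeq0,\qquad \|\Omega\|_F^2\le2c,\qquad \|M-M'\|_F^2\le2c.\tag{18}$$

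Put $y=u^\top M\Omega^\top k$, $y'=u^\top M'\Omega k$, $\alpha=1-r^\top r'$ and $\tilde\alpha=k^\top\Omega k$. Take the trace in (14), and use (15) together with $\delta-\delta'=\sigma\tau(x-x')$. This gives

$$c_+=c-\frac{\sigma\tau(y+y')}{\delta}-\frac{\tau^2y'(x-x')}{\delta\delta'}-\frac{\tau^2\alpha\tilde\alpha}{\delta\delta'}.$$

In the first fraction, $y+y'=u^\top Yk$ with $Y=M(\Omega+\Omega^\top)+(M'-M)\Omega$. By (18), $\|Y\|_*\le4c$. Lemma 2 bounds its mean by $C\varepsilon c$ and its second moment by $C\varepsilon c^2$.

In the second fraction, (18) gives $|y'(x-x')|\le2c$. Isotropy and Cauchy–Schwarz give $\mathbb E|y'(x-x')|\le2c/N^2$. The same two bounds follow.

In the third fraction, $\alpha$ and $\tilde\alpha$ are independent, lie in $[0,2]$, and have mean $c/N$. Its second moment is therefore at most $C\varepsilon c^2$. The average of $1/(\delta\delta')$ over $\sigma$ is $1+O(x^2+x'^2)$, and (8) gives

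$$\mathbb E\,\alpha\tilde\alpha(x^2+x'^2)\le2\,\mathbb E\,\tilde\alpha(x^2+x'^2)\le4c/N^2.$$

Its mean is thus $\varepsilon c^2+O(\varepsilon c)$. Finally, $(\varepsilon c^2)^2\le4\varepsilon c^2$. This proves (17).

**Iteration.** For $N\ge4$, the function $\Phi$ is concave and nondecreasing on $[0,2N]$, with $\Phi(0)=0$ and $\Phi(c)\ge c/2$. Consequently

$$|\Phi(c)/\Phi(\bar c)-1|\le|c/\bar c-1|.$$

The decay map $c\mapsto\rho^2c+(1-\rho^2)N$ satisfies the same inequality. Let $\ell_t=c_t/\bar c_t-1$. If $\bar c_t=0$, then $c_0=0$ and no decay has occurred, so $c_t=0$ and we set $\ell_t=0$. Applying (17) after the decay gives

$$\mathbb E[\ell_t^2\mid\text{past}]\le\ell_{t-1}^2+C\varepsilon_t(1+\ell_{t-1}^2).$$

Hence $1+\mathbb E\ell_T^2\le e^{C\theta_T}$, which is the first claim.

In the lossless case with $c_0>0$,

$$\frac1{\bar c_T}=\frac1{c_0}+\theta_T+\mathcal R,\qquad \mathcal R=\sum_{t\le T}\frac{\varepsilon_t^2\bar c_{t-1}}{1-\varepsilon_t\bar c_{t-1}}.$$

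We have $\varepsilon_t\bar c_{t-1}\le1/2$ and $\varepsilon_t\bar c_{t-1}\bar c_T\le4$. Thus $0\le\mathcal R\le\theta_T$ and $\mathcal R\bar c_T\le8\theta_T$, so

$$1-\min\{\tfrac12,8\theta_T\}\le\bar c_T(c_0^{-1}+\theta_T)\le1.\tag{19}$$

Together with the first claim, this proves (6). □

## B.4 Proof of Theorem 3

By (16), a rank-one perturbation stays rank one. Condition on the past. Write the current perturbation as a multiple of $vw^\top$ with unit $v,w$, and let $M$ be the state after decay. Put $z=N-\|M\|_F^2$. The token multiplies the norm of the perturbation by $\rho\|\widetilde D^\top v\|\|D^\top w\|$. Equation (15) gives $\|D^\top w\|^2=1+\zeta$, where

$$\zeta=-\frac{2\sigma\tau\,u^\top Mww^\top k}{\delta}-\frac{\tau^2(1-\|r\|^2)(w^\top k)^2}{\delta^2}.\tag{20}$$

By Lemma 2, the first fraction has mean and second moment $O(\varepsilon)$.

Under (b), the state is orthogonal, so $z=0$ and the second fraction vanishes. Under (a), its second moment is $O(\Lambda\varepsilon)$. Its mean is $\varepsilon z+O(\varepsilon)$, because the sign average of $\delta^{-2}$ is $1+O(x^2)$ and $\mathbb E(w^\top k)^2x^2\le N^{-2}$.

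Since $1+\zeta\in[1/C,C]$, we have $\log(1+\zeta)=\zeta+O(\zeta^2)$ and $|\log(1+\zeta)|\le C|\zeta|$. The same estimates hold for $\widetilde D$. Summing over tokens gives

$$\log G_{j,T}=\sum_{t=j+1}^T(\log\rho_t-\varepsilon_tz_t)+O(\theta)+\mathcal M,\qquad \mathbb E\mathcal M^2=O(\theta),\tag{21}$$

where $\theta=\sum_{t=j+1}^T\varepsilon_t$ and $\mathcal M$ is a sum of martingale differences. This proves (b).

For (a), we have $\bar z_t\le N$ and $\varepsilon_t^2N^2\le\varepsilon_t$. Hence

$$\log\bar G_{j,T}=\sum_{t=j+1}^T(\log\rho_t-\varepsilon_t\bar z_t)+O(\theta_T),\qquad \sum_{t=j+1}^T\varepsilon_t\bar z_t\le|\log\bar G_{j,T}|.$$

Theorem 2 with $M_0'=M_0$ gives $\mathbb E|z_t-\bar z_t|\le C\sqrt{\theta_{t-1}}\,\bar z_t$. Substitution in (21) proves the first bound.

In the lossless case, (19) and $c_0\le N$ give $\bar z_t\le(N^{-1}+\theta_{t-1})^{-1}$. Since $\varepsilon_t\le1/N$, summing over tokens with $\varepsilon_t>0$ gives

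$$\sum_t\varepsilon_t\,\mathbb E|z_t-\bar z_t|\le C\sum_t\frac{\varepsilon_t}{\sqrt{\theta_t}}\le2C\sqrt{\theta_T}.$$

For $c_0>0$, we have $\bar c_T/\bar c_j=\prod_{t=j+1}^T(1-\varepsilon_t\bar z_t)$, whose logarithm is $\log\bar G_{j,T}+O(\theta_T)$. Equation (19) now gives (7). For $c_0=0$, (7) follows from (b). □

## B.5 Proof of Proposition 1

In part 1, both states remain orthogonal, and (14) shows that $I-M_t^\top M_t'$ keeps rank one. An orthogonal matrix that differs from $I$ by rank one is a reflection. Therefore $c_t=2$.

For part 2, differentiate (14) in $M'$ at an orthogonal $M'=M$. This gives

$$dF_M[Mww^\top]=F(M)(D^\top w)(D^\top w)^\top .$$

The perturbation keeps its form. By (20), its norm is multiplied by

$$\|D^\top w\|^2=\frac{1+\sigma\tau\tilde x}{1+\sigma\tau x},\qquad \tilde x=u^\top M(I-2ww^\top)k .$$

For uniform directions, the law of $(x,\tilde x)$ does not depend on $M$ or $w$, and reflecting $k$ exchanges its two entries. The logarithmic increments are thus independent, identically distributed and symmetric.

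Their absolute values are within constant factors of $\tau|u^\top Mw|\,|w^\top k|$. Their variance is therefore at least $\varepsilon/C$, and their fourth moment is at most $C\varepsilon^2$. It follows that $\mathbb E(\log G_{0,T})^2\ge\theta_T/C$ and $\mathbb E(\log G_{0,T})^4\le C\theta_T^2$. The Paley–Zygmund inequality completes the proof. □

# C PROOF OF THEOREM 4

**Affine memories.** Independence gives $\mathbb E[S_t\mid\mathsf x_t]=A_t\mathbb ES_{t-1}+B_t$. Hence

$$S_t-\mathbb ES_t=A_t(S_{t-1}-\mathbb ES_{t-1})+W_t.$$

With $W_0=S_0-\mathbb ES_0$, iteration gives

$$S_T-\mathbb ES_T=\sum_{j=0}^TA_T\cdots A_{j+1}W_j .$$

For $i<j$, the centered variable $W_i$ is independent of $W_j,A_{i+1},\dots,A_T$ jointly. The terms of the sum are therefore orthogonal in $L^2$. Since $\partial S_T/\partial S_j=A_T\cdots A_{j+1}$, we obtain

$$\mathcal I_T\le\mathbb E\|S_T-\mathbb ES_T\|^2\le\mathbb E\|S_T\|^2.$$

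**The Möbius memory.** For orthogonal $U,V$, equation (1) gives

$$F_{\tau,Uu,Vk}(UMV^\top)=UF_{\tau,u,k}(M)V^\top.$$

Every $M_j$ is therefore Haar orthogonal and has mean zero. Its conditional mean given token $j$ is invariant under negating the orthogonal complement of $u_j$ on the left, and that of $k_j$ on the right. It is thus a multiple of $u_jk_j^\top$.

The corresponding entry of $M_j$ is $(x+\sigma_j\tau)/(1+\sigma_j\tau x)$, where $x=u_j^\top M_{j-1}k_j$ is symmetric with variance $1/N$, given the token. The multiple is $\sigma_j\tilde\tau$, with

$$\tilde\tau=\tau\,\mathbb E\frac{1-x^2}{1-\tau^2x^2}\in\big[\tau(1-1/N),\,\tau\big].$$

At $T=\lfloor N^2/\tau^2\rfloor$ we have $\theta_T\le1$. Apply Theorem 3(b), conditionally on $M_0$, with $H=u_jk_j^\top$. Jensen's inequality gives $\mathbb EG_{j,T}^2\ge\exp(2\mathbb E\log G_{j,T})\ge1/C$. Hence $\mathcal I_T\ge\tilde\tau^2T/C\ge N^2/C'$, while $\|M_T\|_F^2=N$. □
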